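\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\optlin}{\mathsf{OPT}_{\mathsf{lin}}}
\newcommand{\sip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Wt}[1]{W^{(#1)}}

\title{A Short Proof that SGD-trained Neural Networks of Any Width Generalize under Adversarial Label Noise}
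\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Cao and Gu showed that online stochastic gradient descent (SGD) on a one-hidden-layer leaky ReLU network competes with the best halfspace under adversarial label noise, whatever the width and the initialization. We give a simpler proof of their theorem, with the same hypotheses, error bound and order of sample complexity. The proof expands one square, the distance from the weights to a fixed rank-one matrix, and reads the classification error directly off the cross term. It uses no surrogate risk and no comparison of growth rates, and the bound it gives is somewhat sharper.
\end{abstract}

\section{Introduction}

A neural network that is large enough to memorize random labels can still learn from noisy data when it is trained by SGD \citep{zhang2017}. Which property of the updates protects it from the noise? And how much of the non-convex dynamics must one understand in order to prove this?

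For one-hidden-layer leaky ReLU networks, an answer to the first question was given by \citet{fcg2021}. Given a distribution $\calD$ on $\R^d\times\{\pm1\}$, their benchmark is the error of the best halfspace,
\begin{equation}\label{eq:opt}
\optlin:=\min_{\norm v=1}\P_{(x,y)\sim\calD}\big(y\neq\sgn(\sip vx)\big).
\end{equation}
Their main theorem bounds the error of some early SGD iterate in terms of $\optlin$ and the probability mass near an optimal hyperplane. The width and the initialization are arbitrary, and nothing is assumed about the labels. For isotropic log-concave features the bound is $\tilde O(\sqrt{\optlin})$. This paper concerns the second question. We show that the whole theorem follows by summing one inequality about one step of SGD.

There are two ways to read that inequality. The first is geometric. Let $a$ be the vector of outer weights and $v$ the unit normal of any halfspace, and place a target $\lambda av^\top$ far out in weight space. Whenever the network classifies substantially worse than the halfspace, an SGD step reduces the expected squared distance to the target by a fixed amount. A squared distance cannot become negative, so this cannot go on for long.

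The second reading is a charging argument. Mistakes of the network on examples with $y\sip vx<\gamma$ are simply conceded. Every other mistake pulls the weights toward the target, and to leading order in $\lambda$ only the examples that $v$ misclassifies push back. Since the conceded mistakes never pass through a surrogate loss, they enter the final bound with coefficient one. The step that shortens the proof therefore also sharpens it.

\subsection{Related Work}

The Perceptron convergence theorem has two classical proofs. One compares the linear growth of the correlation with a separator to the square-root growth of the norm of the weights \citep{novikoff1962}; \citet{mohri2013} give short versions for non-separable data. The other follows the distance to a large multiple of the separator \citep[Section 5.5.2]{duda2001}, in the manner of the relaxation method of \citet{agmon1954} and \citet{motzkin1954}. In online learning, the second proof becomes a regret bound against a rescaled comparator and also covers non-separable data \citep{orabona2019}. \citet{brutzkus2018} carried the first proof over to leaky ReLU networks on separable data, and \citet{fcg2021} extended it to adversarial label noise using the soft margins of \citet{fcg2021soft}. Our proof follows the second tradition.

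Distance potentials are also familiar in the analysis of neural networks. \citet{ji2020} combine one with homogeneity of the activation and convexity of the loss to study ReLU networks near initialization, and \citet{freigu2021} formalize such arguments as proxy convexity. Moving the comparator along a separating direction to absorb the effect of a large step size is a device of \citet{wu2024}, whose results \citet{cai2024} extend to two-layer networks with leaky activations. These last two works assume separable data.

The closest alternative treatment of the noisy problem is \citet[Section 3.4]{freigu2021}. It proves a different statement, as we explain in Section~\ref{sec:compare}. We know of no earlier proof of the full theorem other than the original one.

\section{Problem Description and Results}

We first recall the setting of \citet{fcg2021} and then state the theorem.

\subsection{Notation}

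We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_F$ for the Frobenius norm and $\ind(\cdot)$ for an indicator. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $z_-:=(-z)\vee0$. Logarithmic factors are hidden by $\tilde O(\cdot)$, and $0\log(1/0):=0$.

\subsection{Problem Setup}

Fix $\alpha\in(0,1]$ and let $\sigma(u)=\max(\alpha u,u)$, with $\sigma'(0)$ taken to be any number in $[\alpha,1]$. For $W\in\R^{m\times d}$ with rows $w_j^\top$, the network and its classification error are
\[
f_x(W):=\sum_{j=1}^m a_j\sigma(\sip{w_j}x),\qquad
\err(W):=\P_{(x,y)\sim\calD}\big(yf_x(W)\le0\big).
\]
The outer layer $a\in\R^m$ is not trained, and we require only that $\norm a=1$. This includes every outcome of the random choice $a_j=\pm1/\sqrt m$ made by \citet{fcg2021}. Starting from $\Wt0$, online SGD draws independent samples $(x_t,y_t)\sim\calD$ and sets
\begin{equation}\label{eq:sgd}
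\Wt{t+1}=\Wt t-\eta\,\ell'\big(y_tf_{x_t}(\Wt t)\big)\,y_t\nabla f_{x_t}(\Wt t).
\end{equation}

\begin{assumption}\label{ass:loss}
The function $\ell:\R\to\R$ is differentiable and convex, with $-1\le\ell'\le0$ and $\ell'(0)<0$, and $-\ell'(u)\le1/u$ whenever $u\ge1$.
\end{assumption}

This is their assumption on the loss without the second derivative, and the cross-entropy loss satisfies it. It is in force throughout, and we abbreviate
\[
\kappa:=\alpha|\ell'(0)|\in(0,1].
\]
Let $v^*$ be a unit vector attaining \eqref{eq:opt}. We use only that $\P(y\sip{v^*}x<0)\le\optlin$, so it does not matter whether $\optlin$ counts points on the hyperplane as errors. Two conditions on the feature marginal $\calD_x$ will appear.

\begin{definition}[Sub-exponential distributions]\label{def:subexp}
The marginal $\calD_x$ is \emph{$C_m$-sub-exponential} if $\P(|\sip vx|\ge s)\le e^{-s/C_m}$ for all unit vectors $v$ and all $s\ge0$.
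\end{definition}

\begin{definition}[Soft margin]\label{def:soft}
A \emph{soft margin bound} for $v^*$ at scale $\gamma>0$ is any number $\phi_{v^*}(\gamma)\ge\P(|\sip{v^*}x|\le\gamma)$.
\end{definition}

\subsection{Main Results}

Part (a) below is what the argument naturally yields, and part (b) is the theorem of \citet[Theorem 2.6]{fcg2021}. Expectations of $\err(\Wt t)$ are over the training samples.

\begin{theorem}\label{thm:main}
Suppose that $\E\norm x^2\le B_X^2$ and $0<\eta\le B_X^{-2}$. Let $m$ and $\Wt0$ be arbitrary, and put $G_0:=\norm{\Wt0}_F$.
\begin{enumerate}
\item[(a)] Let $v$ be any unit vector and write $z:=y\sip vx$. For all $\gamma,\eps>0$ and every integer $T\ge T_\eps:=\eta^{-1}\eps^{-2}(12+4\eps G_0)$,
\begin{equation}\label{eq:general}
\frac1T\sum_{t=0}^{T-1}\E\,\err(\Wt t)\le\P(z<\gamma)+\frac{\E z_-+\eps}{\kappa\gamma}.
\end{equation}
In particular, the same bound holds for $\E\,\err(\Wt{t^*})$ at some $t^*<T_\eps$.
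\item[(b)] If $\calD_x$ is $C_m$-sub-exponential, then for every $\gamma>0$ there is an index
\begin{equation}\label{eq:time}
t^*<16\,\eta^{-1}\gamma^{-2}\big[\phi_{v^*}(\gamma)+\optlin\big]^{-2}(1\vee\gamma G_0)
\end{equation}
such that
\begin{equation}\label{eq:fcg}
\E\,\err(\Wt{t^*})\le\frac{2}{\alpha|\ell'(0)|}\bigg[\Big(1+\frac{C_m}\gamma+\frac{C_m}\gamma\log\frac1{\optlin}\Big)\optlin+\phi_{v^*}(\gamma)\bigg].
\end{equation}
\end{enumerate}
\end{theorem}

The error bound \eqref{eq:fcg} is exactly theirs. They define soft margins for $\gamma\le1$, and in that range \eqref{eq:time} gives their iteration count $O(\eta^{-1}\gamma^{-2}[\phi_{v^*}(\gamma)+\optlin]^{-2}[1\vee G_0])$ with constant $16$. The same count holds for $\gamma>1$ with constant $16(1\vee C_m)$. Indeed, once $\gamma\ge C_m$ we have $\phi_{v^*}(\gamma)\ge1-1/e>1/2$, so \eqref{eq:fcg} already holds at $t^*=0$.\footnote{For $\gamma>1$ the constant must depend on $C_m$. Take $d=m=\alpha=a=1$, the cross-entropy loss, $\Wt0=-1$, a symmetric $x$ with $\P(|x|\ge s)=e^{-s/c}$, and $y=\sgn(x)$. With $\eta=1/(2c^2)$, $\gamma=c/8$ and $\phi_{v^*}(\gamma)=1/8$, the right side of \eqref{eq:fcg} is $1/2$, and $\eta^{-1}\gamma^{-2}\phi_{v^*}(\gamma)^{-2}$ does not depend on $c$. Each step has expected length at most $1/(2c)$, so $\E\,\err(\Wt t)\ge\P(\Wt t\le0)\ge1-t/(2c)>1/2$ for all $t<c$.}
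If $a$ is random, one can average \eqref{eq:general} over $a$ before choosing $t^*$.

The two applications in their paper follow directly from part (a). In both we assume $\optlin>0$ and take $\eps=\optlin$, so that $T_\eps\le16\eta^{-1}\optlin^{-2}(1\vee G_0)$. Definition~\ref{def:subexp} forces some mass near every hyperplane through the origin, so for hard margins we allow the customary constant in front of the tail bound.

\begin{corollary}[Hard margin distributions]\label{cor:hard}
Suppose that $|\sip{v^*}x|\ge\gamma_0>0$ almost surely, and that for some $K\ge1$ we have $\P(|\sip{v^*}x|\ge s)\le Ke^{-s/C_m}$ for all $s\ge0$. In the setting of Theorem~\ref{thm:main}(a), some $t^*<16\eta^{-1}\optlin^{-2}(1\vee G_0)$ satisfies
\[
\E\,\err(\Wt{t^*})\le\optlin+\frac{1+C_m\log(eK/\optlin)}{\kappa\gamma_0}\,\optlin.
\]
\end{corollary}

\begin{proof}
Take $v=v^*$ and $\gamma=\gamma_0$. Then $\P(z<\gamma_0)\le\optlin$, and
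\[
\E z_-\le\int_0^\infty\big(\optlin\wedge Ke^{-s/C_m}\big)\,\mathrm ds=C_m\optlin\log(eK/\optlin).\qedhere
\]
\end{proof}

\begin{corollary}[Distributions satisfying anti-concentration]\label{cor:anti}
Suppose that $\calD_x$ is $C_m$-sub-exponential and that $\sip{v^*}x$ has a density bounded by $U$. In the setting of Theorem~\ref{thm:main}(a), some $t^*<16\eta^{-1}\optlin^{-2}(1\vee G_0)$ satisfies
\[
\E\,\err(\Wt{t^*})\le\optlin+\sqrt{8UM/\kappa},\qquad M:=\big[1+C_m\log(e/\optlin)\big]\optlin.
\]
\end{corollary}

\begin{proof}
For $v=v^*$ we have $\P(z<\gamma)\le\optlin+2U\gamma$, and the preceding integral with $K=1$ gives $\E z_-+\eps\le M$. Choose $\gamma=\sqrt{M/(2U\kappa)}$.
\end{proof}

This is the $\tilde O(\sqrt{\optlin})$ guarantee. It depends on the leak through $\alpha^{-1/2}$, whereas \eqref{eq:fcg} would give $\alpha^{-1}$.

\subsection{Comparisons with Related Work}\label{sec:compare}

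\citet{fcg2021} begin with a lower bound on the correlation of the network's gradient with a matrix $V$, in terms of an auxiliary random variable $\hat\xi_t(\gamma)$ (their Lemmas 3.1 and A.1). From it they obtain a recursion for $\E\sip{\Wt t}V$ involving the surrogate risk $\E[-\ell']$ (Lemma 3.2), and they prove a second recursion for $\E\norm{\Wt t}_F^2$ (Lemma 3.3). They couple the two by Cauchy--Schwarz, suppose that the surrogate risk stays large, and solve a quadratic inequality in $\sqrt T$. Finally they convert surrogate risk to classification error and estimate $\E\hat\xi_t(\gamma)$.

We keep their direction $V=a(v^*)^\top$, their use of homogeneity together with $-u\ell'(u)\le1$, and their bound on the gradient norm. Our integral \eqref{eq:tail} is a compact form of their tail estimate. Two changes remove the rest. First, their two quantities occur for us only in the combination $\norm{W-\lambda V}_F^2$, whose nonnegativity replaces the coupling of two recursions and the quadratic inequality. Second, we treat the loss derivative and the activation slopes together, as a single weight $q\in[0,1]$ that is at least $\kappa$ on every mistake. The resulting two-case inequality \eqref{eq:pointwise} takes the place of the correlation lemma, the auxiliary variable and the surrogate risk.

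\citet[Section 3.4]{freigu2021} give a brief argument through a proxy Polyak--\L ojasiewicz inequality. It takes Lemma 3.1 of \citet{fcg2021} as an input, needs a smooth activation, and bounds the training error of full-batch gradient descent. It therefore does not yield Theorem~\ref{thm:main}(b). In their language, our proof establishes a proxy convexity inequality at one comparator, with the zero-one loss itself as the proxy.

The usual distance argument, as in \citet{ji2020}, uses convexity to compare loss values at the iterate and at the target. With label noise this is lossy even for linear models. The target needs length $\lambda\approx\gamma^{-1}\ell^{-1}(\eps)$ to have small loss on clean examples, and it then pays about $\lambda\E z_-$ on noisy ones \citep{fcg2021soft}. The extra factor $\ell^{-1}(\eps)$ does not appear in \eqref{eq:fcg}. In our proof the gain from a mistake and the cost of the noise are both proportional to $\lambda$, so the target can be moved outward at no cost in accuracy.

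\section{Proof of the Main Results}

This section is self-contained. We follow the squared distance from the weights to $\lambda av^\top$. The next lemma says how one step changes it, and involves no probability.

\begin{lemma}\label{lem:step}
Let $W^+$ be obtained from $W$ by the update \eqref{eq:sgd} on an example $(x,y)$. Let $\norm v=1$, $z=y\sip vx$ and $\lambda,\gamma>0$. Then
\begin{multline*}
\norm{W^+-\lambda av^\top}_F^2-\norm{W-\lambda av^\top}_F^2\\
\le2\eta+\eta^2\norm x^2-2\eta\lambda\Big(\kappa\gamma\big[\ind(yf_x(W)\le0)-\ind(z<\gamma)\big]-z_-\Big).
\end{multline*}
\end{lemma}

\begin{proof}
Put $u=yf_x(W)$, $g=-\ell'(u)\in[0,1]$ and $b_j=a_j\sigma'(\sip{w_j}x)$, so that $W^+=W+\eta gy\,bx^\top$. Since $s\sigma'(s)=\sigma(s)$, we have $y\,b^\top Wx=u$. Expanding the square, the left side equals
\[
2\eta\,gu+\eta^2g^2\norm b^2\norm x^2-2\eta\lambda\,qz,\qquad\text{where }q:=g\sip ab.
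\]
Here $gu\le1$ by Assumption~\ref{ass:loss}, and $g\norm b\le\norm a=1$. It remains to show that
\begin{equation}\label{eq:pointwise}
qz\ge\kappa\gamma\big[\ind(u\le0)-\ind(z<\gamma)\big]-z_-.
\end{equation}
Note that $\sip ab=\sum_ja_j^2\sigma'(\sip{w_j}x)\in[\alpha,1]$. If $u\le0$ and $z\ge\gamma$, then $g\ge|\ell'(0)|$ by convexity, and so $qz\ge\kappa\gamma$. Otherwise the bracket is at most zero, and $qz\ge-z_-$ because $q\in[0,1]$.
\end{proof}

Summing the lemma over the iterations gives the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $\lambda=G_0+3/\eps$ and $D_t=\E\norm{\Wt t-\lambda av^\top}_F^2$. Then $D_0\le(G_0+\lambda)^2\le4\lambda^2$ and $T_\eps=4\lambda/(\eta\eps)$. The sample $(x_t,y_t)$ is independent of $\Wt t$, and $\eta\E\norm x^2\le1$, so Lemma~\ref{lem:step} gives
\[
D_{t+1}\le D_t+3\eta-2\eta\lambda\Big(\kappa\gamma\big[\E\,\err(\Wt t)-\P(z<\gamma)\big]-\E z_-\Big).
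\]
All terms are finite because $\E\norm x^2<\infty$. Sum over $t<T$, use $D_T\ge0$, and divide by $2\eta\lambda T$:
\[
\kappa\gamma\bigg[\frac1T\sum_{t=0}^{T-1}\E\,\err(\Wt t)-\P(z<\gamma)\bigg]-\E z_-\le\frac3{2\lambda}+\frac{2\lambda}{\eta T}\le\frac\eps2+\frac\eps2.
\]
This is \eqref{eq:general}. For $t^*$, take the index of the smallest term when $T=\lceil T_\eps\rceil$.

(b) Let $v=v^*$ and $p=\optlin+\phi_{v^*}(\gamma)$. Then $\P(z<\gamma)\le p$, and
\begin{equation}\label{eq:tail}
\E z_-=\int_0^\infty\P(z<-s)\,\mathrm ds\le\int_0^\infty\big(\optlin\wedge e^{-s/C_m}\big)\,\mathrm ds=C_m\optlin\Big(1+\log\frac1{\optlin}\Big).
\end{equation}
We have $p\ge1-e^{-\gamma/C_m}>0$, and we may assume $p\le1$, since otherwise $t^*=0$ works. Apply (a) with $\eps=\gamma p\le\gamma$. Then $T_\eps$ is at most the right side of \eqref{eq:time}, and as $\kappa\le1$,
\[
\E\,\err(\Wt{t^*})\le p+\frac p\kappa+\frac{\E z_-}{\kappa\gamma}\le\frac2\kappa\Big[p+\frac{\E z_-}\gamma\Big].
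\]
Inserting \eqref{eq:tail} gives \eqref{eq:fcg}.
\end{proof}

\section{Discussion}

The proof uses three facts about the network. It is homogeneous in the trained weights, its gradient has norm at most $\norm x$, and its derivative in the direction $av^\top$ is $\sip vx$ times a number in $[\alpha,1]$. How the activation pattern evolves is irrelevant, and the width enters only through $\norm a=1$. The labels affect the bound only through the two scalars $\P(z<\gamma)$ and $\E z_-$.

The argument shares the limits of the original theorem. It needs a fixed outer layer and $\alpha>0$, and it controls the average error of the iterates rather than the error of the last one. It would be interesting to find an equally short proof when both layers are trained. One may also ask whether the square root in Corollary~\ref{cor:anti} is necessary. \citet{ji2022} show that it is for the minimizer of the logistic risk over linear predictors, but this does not by itself give a lower bound for the best SGD iterate.

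\end{document}
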